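\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{\bf A short proof and a correction of the tail dependence theorem for the XVAE spatial extremes model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spatial extremes can be asymptotically dependent at some pairs of sites and asymptotically independent at others. The max-infinitely divisible process behind the XVAE emulator of Zhang, Ma, Wikle and Huser allows both, and their main theorem lists its tail dependence coefficients $\chi$ and $\eta$ in five cases. Their proof rests on second-order expansions of the marginal distributions, the quantiles and the joint distribution. In this paper, we give a self-contained proof of about one page, which uses one exact identity and leading-order limits. Only two cases remain: $\eta=1$ if the two sites share an un-tilted knot, and $\eta=1/2$ otherwise. One value in the original statement, $\eta=\alpha/(\alpha+1)$, is therefore false. We correct it, show that it instead describes the excess over independence, and prove all the other assertions as stated.
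\end{abstract}

\section{Introduction}
An emulator of spatial extremes can only extrapolate joint exceedance probabilities as well as its underlying model allows. The variational autoencoder of \citet{zhang2023}, called the XVAE, is built on a max-infinitely divisible (max-id) process whose extremal dependence class varies from one pair of sites to another. The main theoretical result of that work, its Theorem~3.3, gives the coefficients $\chi_{ij}$ and $\eta_{ij}$ for every pair.

The original proof, which is the only one known to us, takes several pages. It expands the marginal survival functions to second order, inverts these expansions to second order in two regimes, and substitutes the resulting quantiles into an expansion of the bivariate distribution function, case by case. The higher-order terms are needed because, under asymptotic independence, the leading terms cancel.

This paper makes two contributions. First, we carry out the cancellation exactly, before taking any limit. The quantiles are then needed only to leading order, and the four asymptotically independent cases become one. Second, we show that \emph{the original statement is false in one clause}, so it cannot be proved verbatim: where it gives $\eta_{ij}=\alpha/(\alpha+1)$, the true value is $1/2$. We prove the theorem with this single correction, under the original hypotheses, and obtain the leading constant of the joint tail in every case.

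Section~\ref{sec:background} recalls the dependence measures and the earlier work that we draw on. Section~\ref{sec:method} defines the model and states the results, and Section~\ref{sec:conclusion} concludes. The complete proofs are in Appendix~\ref{sec:proofs}; they use no result of \citet{zhang2023}.

\section{Background}\label{sec:background}

\subsection{Extremal dependence measures}
Let $X_i$ and $X_j$ have continuous distribution functions $F_i$ and $F_j$. Throughout, $u=1-p\in(0,1)$, limits are taken as $p\downarrow0$, and
\[
J_{ij}(p)=\Pr\{X_i>F_i^{-1}(u),\,X_j>F_j^{-1}(u)\}.
\]
The pair is \emph{asymptotically dependent} (AD) or \emph{asymptotically independent} (AI) according to whether $\chi_{ij}=\lim J_{ij}(p)/p$ is positive or zero. The coefficient $\eta_{ij}$ of \citet{ledford1996} is defined by $J_{ij}(p)=\mathcal{L}(1/p)\,p^{1/\eta_{ij}}$, with $\mathcal{L}$ slowly varying at infinity. It is unique, since $J_{ij}(p/2)/J_{ij}(p)\to2^{-1/\eta_{ij}}$. In particular, if $J_{ij}(p)\sim Cp^{r}$ with $0<C<\infty$, then $\eta_{ij}=1/r$.

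\subsection{Max-id models with latent factors}
Computing a joint distribution from the Laplace transforms of latent factors is a classical device \citep[e.g.,][]{marshall1988,tawn1990,fougeres2009}. \citet{reich2012} used it with positive-stable factors to construct a max-stable spatial process. \citet{bopp2021} tilted all the factors by a common amount and, for their random basis functions, proved AI when the tilt is positive and AD when it is zero. \citet{zhang2023} let the tilt vary between knots and gave the basis functions compact support.

The ingredients of our argument also have precedents. The quantity $\Delta$ below is the mass that the exponent measure of a max-id law assigns to the joint exceedance region, and its nonnegativity reflects the known positive dependence of such laws \citep[Chapter~5]{resnick1987}. It is a reparameterization of the level-dependent extremal coefficient \citep{padoan2013,huser2021}. For Archimedean copulas, \citet{hua2011} related the order of the joint tail to the moments of the latent factor. More recently, \citet{ma2025} compared the joint tails of XVAE-type models under different noise distributions, under moment conditions that exclude sites reached by an un-tilted knot. What we add is the observation that splitting $\Delta$ knot by knot settles every configuration of tilted and un-tilted knots at once.

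\section{Methodology}\label{sec:method}

\subsection{The nonstationary max-id model}
Fix $\alpha\in(0,1)$, $\alpha_0>0$, $\tau>0$ and $\gamma_1,\ldots,\gamma_K\geq0$. \citet{zhang2023} consider the process
\begin{equation}\label{eqn:model}
X(\bs)=\epsilon(\bs)\left\{\sum_{k=1}^K\omega_k(\bs)^{1/\alpha}Z_k\right\}^{\alpha_0},\qquad \bs\in\mathcal{S}\subset\mathbb{R}^2,
\end{equation}
in which the weights $\omega_k(\bs)\geq0$ sum to one over the knots $k$, and all the variables $\epsilon(\bs)$ and $Z_k$ are mutually independent. The noise satisfies $\Pr\{\epsilon(\bs)\leq x\}=\exp\{-(\tau/x)^{1/\alpha_0}\}$ for $x>0$. The factor $Z_k$ has density $f_\alpha(z)\exp(\gamma_k^\alpha-\gamma_kz)$, $z>0$, where $f_\alpha$ is the positive-stable density with Laplace transform $\exp(-x^\alpha)$ \citep{hougaard1986}. Equivalently,
\begin{equation}\label{eqn:laplace}
\mathbb{E}\,e^{-xZ_k}=e^{-\phi_k(x)},\qquad \phi_k(x)=(\gamma_k+x)^\alpha-\gamma_k^\alpha,\qquad x\geq0.
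\end{equation}
In the XVAE the weights come from compactly supported radial basis functions, but their shape plays no role here.

\subsection{Dependence properties}
We keep the original notation. Fix two distinct sites $\bs_i$ and $\bs_j$. For $\ell\in\{i,j\}$, write $X_\ell=X(\bs_\ell)$, $\omega_{k\ell}=\omega_k(\bs_\ell)$ and $\cC_\ell=\{k:\omega_{k\ell}>0\}$. Let $\cD=\{k:\gamma_k=0\}$ be the set of un-tilted knots, and put
\[
c'_\ell=\sum_{k\in\cD}\omega_{k\ell},\qquad
c_\ell=\alpha\sum_{k\notin\cD}\gamma_k^{\alpha-1}\omega_{k\ell}^{1/\alpha},\qquad
v_{ij}=\alpha(1-\alpha)\sum_{k\notin\cD}\gamma_k^{\alpha-2}(\omega_{ki}\omega_{kj})^{1/\alpha}.
\]
Thus $c'_\ell>0$ if and only if $\cC_\ell\cap\cD\neq\emptyset$. If $c'_\ell=0$, then $c_\ell>0$, because $\cC_\ell$ is not empty.

We begin with an exact formula for the joint exceedance probability.

\begin{proposition}\label{prop:identity}
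Let $z_\ell=\{\tau/F_\ell^{-1}(u)\}^{1/\alpha_0}$, $a_k=\omega_{ki}^{1/\alpha}z_i$ and $b_k=\omega_{kj}^{1/\alpha}z_j$. Then
\begin{equation}\label{eqn:margins}
\sum_{k=1}^K\phi_k(a_k)=\sum_{k=1}^K\phi_k(b_k)=-\log u
\end{equation}
and
\begin{equation}\label{eqn:identity}
J_{ij}(p)=p^2+u^2(e^{\Delta}-1),\qquad \Delta=\sum_{k=1}^K\Delta_k,
\end{equation}
where
\begin{equation}\label{eqn:delta}
\begin{split}
\Delta_k&=\phi_k(a_k)+\phi_k(b_k)-\phi_k(a_k+b_k)\\
&=\alpha(1-\alpha)\int_0^{a_k}\!\!\int_0^{b_k}(\gamma_k+x+y)^{\alpha-2}\,\mathrm{d}y\,\mathrm{d}x\;\geq\;0.
\end{split}
\end{equation}
\end{proposition}

See Section~\ref{proof:identity} for the proof. The term $p^2$ is the value of $J_{ij}(p)$ under independence, and only the knots shared by the two sites add to it. A shared tilted knot adds $O(p^2)$, whereas a shared un-tilted knot adds a term of order $p$. This leads to the main result.

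\begin{theorem}\label{thm:main}
For the process~\eqref{eqn:model} at two distinct sites, the following holds.
\begin{enumerate}[(i)]
\item If $\cC_i\cap\cC_j\cap\cD=\emptyset$, then $J_{ij}(p)\sim(1+\kappa_{ij})\,p^2$, where $\kappa_{ij}=v_{ij}/(c_ic_j)\geq0$ if $c'_i=c'_j=0$, and $\kappa_{ij}=0$ otherwise. Hence $\chi_{ij}=0$ and $\eta_{ij}=1/2$.
\item If $\cC_i\cap\cC_j\cap\cD\neq\emptyset$, then
\[
d_{ij}=\sum_{k\in\cD}\left\{(\omega_{ki}/c'_i)^{1/\alpha}+(\omega_{kj}/c'_j)^{1/\alpha}\right\}^{\alpha}
\]
lies in $(1,2)$, and $J_{ij}(p)\sim(2-d_{ij})\,p$. Hence $\chi_{ij}=2-d_{ij}$ and $\eta_{ij}=1$.
\end{enumerate}
\end{theorem}

See Section~\ref{proof:main} for the proof. Table~\ref{tab:cases} matches the result to the five cases of the original theorem. The only disagreement is the value of $\eta_{ij}$ in the third row. Since $\alpha/(\alpha+1)<1/2$, that value would make joint exceedances rarer than under independence, while Proposition~\ref{prop:identity} gives $J_{ij}(p)\geq p^2$ for every $p$.

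\begin{table}[ht]
\centering\small
\begin{tabular}{clccc}
\hline
Part & Configuration & $\chi_{ij}$ & $\eta_{ij}$, original & $\eta_{ij}$, proved here\\
\hline
(a) & $c'_i=c'_j=0$ & $0$ & $1/2$ & $1/2$\\
(b) & $c'_i=0<c'_j$, \ $\cC_i\cap\cC_j=\emptyset$ & $0$ & $1/2$ & $1/2$\\
(b) & $c'_i=0<c'_j$, \ $\cC_i\cap\cC_j\neq\emptyset$ & $0$ & $\alpha/(\alpha+1)$ & $\mathbf{1/2}$\\
(c) & $c'_i,c'_j>0$, \ $\cC_i\cap\cC_j\cap\cD=\emptyset$ & $0$ & $1/2$ & $1/2$\\
(c) & $c'_i,c'_j>0$, \ $\cC_i\cap\cC_j\cap\cD\neq\emptyset$ & $2-d_{ij}$ & $1$ & $1$\\
\hline
\end{tabular}
\caption{The cases of Theorem~3.3 of \citet{zhang2023}. The first four rows fall under Theorem~\ref{thm:main}(i), and the last row is Theorem~\ref{thm:main}(ii).}
\label{tab:cases}
\end{table}

The exponent in the original statement does have a meaning, as the next result shows.

\begin{corollary}\label{cor:excess}
If $\cC_i\cap\cD=\emptyset$, $\cC_j\cap\cD\neq\emptyset$ and $\cC_i\cap\cC_j\neq\emptyset$, then $v_{ij}>0$ and
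\[
J_{ij}(p)-p^2\sim\frac{v_{ij}}{c_i\,(c'_j)^{1/\alpha}}\;p^{(\alpha+1)/\alpha}.
\]
\end{corollary}

\begin{remark}
This configuration occurs with the Wendland basis used in the XVAE. On $\mathcal{S}=[0,1]\times[0,1/2]$, take the knots $\tilde{\bs}_1=(0,0)$ and $\tilde{\bs}_2=(1,0)$, normalized weights $\omega_k(\bs)\propto(1-\|\bs-\tilde{\bs}_k\|)_+^2$, $(\gamma_1,\gamma_2)=(1,0)$ and $\alpha=1/2$. The sites $\bs_i=(0,0)$ and $\bs_j=(1/2,0)$ have weights $(1,0)$ and $(1/2,1/2)$, so $c_i=c'_j=1/2$ and $v_{ij}=1/16$. Therefore $J_{ij}(p)=p^2+p^3/2+o(p^3)$, whereas the original statement gives $\eta_{ij}=1/3$.
\end{remark}

\begin{remark}
The discrepancy comes from one step in Section~A.4 of \citet{zhang2023}. The expansion in part~(b) of their proof contains a term with coefficient $c_ic'_j$ whose size is asymptotic to $p^2$. This term is kept when $\cC_i\cap\cC_j=\emptyset$. When $\cC_i\cap\cC_j\neq\emptyset$ it is omitted, although it dominates the retained terms of order $p^{1+1/\alpha}$.
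\end{remark}

\section{Concluding remarks}\label{sec:conclusion}
The pairwise extremal dependence class of the XVAE process, and the value of $\eta_{ij}$, are decided by whether the two sites share an un-tilted knot. The correction changes no value of $\chi_{ij}$, so the division into AD and AI pairs found by \citet{zhang2023} stands. It does show that $\eta_{ij}$ cannot distinguish one AI pair of this model from another. Obtaining values of $\eta_{ij}$ strictly between $1/2$ and $1$ would require a change to the model, and latent factors with finite mean but infinite variance are natural candidates \citep[cf.][]{hua2011}.

\appendix
\numberwithin{equation}{section}

\section{Technical details}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:identity}}\label{proof:identity}
\begin{proof}
Given $Z_1,\ldots,Z_K$, the variables $X_i$ and $X_j$ are independent, and $X_\ell\leq x$ has probability $\exp\{-(\tau/x)^{1/\alpha_0}\sum_k\omega_{k\ell}^{1/\alpha}Z_k\}$. Its expectation $F_\ell(x)$ increases continuously and strictly from $0$ to $1$ on $(0,\infty)$. Taking expectations at the $u$-quantiles with Eq.~\eqref{eqn:laplace} gives Eq.~\eqref{eqn:margins}, and also
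\[
\Pr\{X_i\leq F_i^{-1}(u),\,X_j\leq F_j^{-1}(u)\}=\exp\Big\{-\sum_k\phi_k(a_k+b_k)\Big\}=u^2e^{\Delta}.
\]
Hence $J_{ij}(p)=1-2u+u^2e^\Delta$, which is Eq.~\eqref{eqn:identity}. Integrating $-\phi_k''(x+y)$ over $(0,a_k)\times(0,b_k)$ gives the second line of Eq.~\eqref{eqn:delta}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}
\begin{proof}
\emph{Margins.} Since $F_\ell^{-1}(u)\to\infty$, we have $z_\ell\to0$. Now $\phi_k(x)=x^\alpha$ for $k\in\cD$, and $\phi_k(x)\sim\alpha\gamma_k^{\alpha-1}x$ as $x\downarrow0$ for $k\notin\cD$. So Eq.~\eqref{eqn:margins} reads $c'_\ell z_\ell^\alpha+\{c_\ell+o(1)\}z_\ell=-\log u\sim p$, and because $\alpha<1$,
\begin{equation}\label{eqn:z}
z_\ell\sim p/c_\ell\quad\text{if }c'_\ell=0,\qquad\qquad z_\ell\sim(p/c'_\ell)^{1/\alpha}=o(p)\quad\text{if }c'_\ell>0.
\end{equation}

\emph{Tilted knots.} For $k\notin\cD$, the integrand in Eq.~\eqref{eqn:delta} is continuous at the origin, with value $\gamma_k^{\alpha-2}$. Together with Eq.~\eqref{eqn:z}, this gives
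\begin{equation}\label{eqn:tilted}
\sum_{k\notin\cD}\Delta_k=\{v_{ij}+o(1)\}\,z_iz_j=\{\kappa_{ij}+o(1)\}\,p^2.
\end{equation}

\emph{Case (i).} Every $k\in\cD$ has $a_k=0$ or $b_k=0$, and so $\Delta_k=0$. Thus $\Delta/p^2\to\kappa_{ij}$, and Eq.~\eqref{eqn:identity} gives $J_{ij}(p)/p^2\to1+\kappa_{ij}$.

\emph{Case (ii).} Here $c'_i,c'_j>0$. For $k\in\cD$, put $x_k=\omega_{ki}/c'_i$ and $y_k=\omega_{kj}/c'_j$, so that $\sum_{k\in\cD}x_k=\sum_{k\in\cD}y_k=1$. By Eq.~\eqref{eqn:z},
\[
\frac{\Delta_k}{p}=\frac{a_k^\alpha+b_k^\alpha-(a_k+b_k)^\alpha}{p}\longrightarrow x_k+y_k-\big(x_k^{1/\alpha}+y_k^{1/\alpha}\big)^\alpha,\qquad k\in\cD.
\]
Summing over $\cD$ and using Eq.~\eqref{eqn:tilted}, we get $\Delta/p\to2-d_{ij}$. Eq.~\eqref{eqn:identity} then gives $J_{ij}(p)/p\to2-d_{ij}$. Finally, $x_k\leq(x_k^{1/\alpha}+y_k^{1/\alpha})^\alpha\leq x_k+y_k$, and both inequalities are strict when $x_ky_k>0$, which holds for $k\in\cC_i\cap\cC_j\cap\cD$. Summing over $\cD$ gives $1<d_{ij}<2$.
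\end{proof}

\subsection{Proof of Corollary~\ref{cor:excess}}
\begin{proof}
The sites share a knot and every shared knot is tilted, so $v_{ij}>0$ and $\Delta_k=0$ for all $k\in\cD$. By Eqs.~\eqref{eqn:identity} and \eqref{eqn:tilted}, $J_{ij}(p)-p^2\sim\Delta\sim v_{ij}z_iz_j$. Now apply Eq.~\eqref{eqn:z} with $c'_i=0<c'_j$.
\end{proof}

\end{document}
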